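# One Recursion for the Stability of Cold-Start and Warm-Start Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

| | Prefactor $P$ | Growth factor $r$ |
|---|---|---|
| Cold-start | $1+\kappa_K$ | $1+\alpha_x(1+\kappa_K)C'$ |
| Warm-start | $1+\kappa$ | $1+\alpha_x(1+\kappa)C'$ |
| Warm-start, in the source's form | $1$ (or $1+\kappa_K$ after refitting) | $1+\kappa_K+\alpha_x(1+\kappa_K)C'$ |

*Table 1.* Stability constants. Deterministic outer steps give $\beta=P\,\Gamma_T(r)$, where $\Gamma_n(r)=\frac{2\alpha_x\widetilde MM}{m}\sum_{j=0}^{n-1}r^j$. Stochastic outer steps give $\beta=\min_{0\le t'\le T}\big[P\,\Gamma_{T-t'}(r)+\frac{t'}{m}s(\ell)\big]$.

| | $\widetilde M$ | $C$ | $\widetilde L$ |
|---|---|---|---|
| ITD | $M(1+\kappa_K)$ | $L(1+\kappa_K)+M(\tau+\rho\kappa_K)/\mu$ | $(1+\kappa_K)C$ |
| AID | $M(1+\kappa_D)$ | $L(1+\kappa_D)+M(\tau+\rho\kappa_D)/\mu$ | $(1+\kappa_K)C$ |

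*Table 2.* Hypergradient constants. Throughout, $\kappa=L/\mu$, $\kappa_n=\kappa\big(1-(1-\alpha_y\mu)^n\big)$ and $C'=(1-1/m)C$, where $m$ is the size of the validation set.

## 1. Outlines

- Section 2 describes the result, the idea and the algorithms.
- Section 3 gives the assumptions and statements.
- Section 4 contains the whole proof, which cites no other result.
  - One elementary estimate is proved in 4.1.
  - It is applied to the Jacobians in 4.2 and to the inner iterates in 4.3.
  - The stability bounds follow in 4.4 and 4.5.
- Section 5 compares our constants with the source's and shows that two slips there must be corrected.
- Section 6 credits earlier work and compares the proofs.

## 2. Main results

Our source is the note [S]. Its main result (Tables 1 and 2, comprising Theorems 3.8, 3.9, 4.5, 4.6 and Sections 4.11–4.12) bounds the uniform stability of eight bilevel algorithms. These arise from three choices:

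- iterative differentiation (ITD) or approximate implicit differentiation (AID);
- cold or warm start;
- deterministic or stochastic outer steps.

We treat all eight with one scalar recursion, under the same assumptions. The idea is to measure the gap between two runs by the running maximum

$$d_t=\max_{j\le t}\|x_j-x_j'\|. \tag{1}$$

After a reset, the inner variable follows one uninterrupted sequence of contractions. After $n$ steps the inner gap is at most $\kappa_nd_t$, whether or not $x$ has changed along the way. A cold start has $n\le K$, while a warm start has $n$ arbitrary. So warm start is covered by writing $\kappa$ for $\kappa_K$ at this one place.

This also improves the warm-start bound. Its growth factor in [S] contains $(1+\alpha_yL)^K$, which is unbounded in $K$. In the second row of Table 1 this term is replaced by $1$. The cold-start row is still the smaller of the first two, but they have the same limit as $K\to\infty$.

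The formulas printed in [S] contain a wrong denominator and omit a factor, and as printed they are false (Proposition 5.1). We prove the bounds that the derivation in [S] gives once these two slips are repaired, with constants that are no larger.

**Algorithm 1** (all eight variants)

The inner objective is $g(x,y)$, the validation loss is $\ell(x,y;z)$, and the validation set is $S=(z_1,\dots,z_m)$. Put $H=\nabla^2_{22}g$ and $B=(\nabla^2_{12}g)^\top$. Given $x_0,y_0$, repeat the following for $t=0,\dots,T-1$.

1. Set $y_t^0=y_0$ for a cold start or when $t=0$. Otherwise set $y_t^0=y_{t-1}^K$.
2. For $0\le k<K$, set $y_t^{k+1}=y_t^k-\alpha_y\nabla_2g(x_t,y_t^k)$. Write $w_t^k=(x_t,y_t^k)$.
3. Starting from $J^0=0$, compute
$$J^{k+1}=\big(I-\alpha_yH(\omega_k)\big)J^k-\alpha_yB(\omega_k),\qquad 0\le k<N. \tag{2}$$
ITD uses $N=K$ and $\omega_k=w_t^k$. AID uses $N=D$ and $\omega_k=w_t^K$.
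4. With $h_t(z)=\nabla_1\ell(w_t^K;z)+(J^N)^\top\nabla_2\ell(w_t^K;z)$, set
$$x_{t+1}=x_t-\alpha_x\sum_{i=1}^mp_{t,i}\,h_t(z_i).$$
A deterministic step has $p_{t,i}=1/m$. A stochastic step puts weight $1$ on a fresh uniformly random index and $0$ elsewhere.

For ITD, Eq. (2) is the derivative of line 2 in $x_t$, with $y_t^0$ held fixed. For AID, it gives the Neumann sum $J^D=-\alpha_y\sum_{i<D}(I-\alpha_yH)^iB$. Thus $h_t$ is the estimator of [S] in both cases.

The output is $(x_T,y_{T-1}^K)$. Alternatively, one may *refit* by running lines 1–2 for $t=T$ and returning $w_T^K$. The source uses the first output in its deterministic results and the second in its stochastic ones. We allow both.

## 3. The Theoretical Results

Norms are Euclidean or operator norms, and $w=(x,y)$. The training set is fixed and absorbed into $g$. The assumptions are those of [S], which follows Ghadimi & Wang (2018) and Ji et al. (2021). As in the proofs of [S], the conditions on the outer objective apply to each sample.

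**Assumption 3.1.** For every $z$, the loss $\ell(\cdot\,;z)$ is $M$-Lipschitz. The gradients $\nabla\ell(\cdot\,;z)$ and $\nabla g$ are $L$-Lipschitz in $w$, and $H\succeq\mu I$ with $\mu>0$.

**Assumption 3.2.** The map $B$ is $\tau$-Lipschitz and the map $H$ is $\rho$-Lipschitz.

These assumptions and the condition $0<\alpha_y\le1/L$ are in force throughout. They give $\mu I\preceq H\preceq LI$, $\|B\|\le L$ and $\|\nabla\ell\|\le M$. The outer step $\alpha_x>0$ is arbitrary. We write $s(\ell)=\sup\ell-\inf\ell$, which needs to be finite only in terms with $t'>0$.

We compare two runs from the same $(x_0,y_0)$. A prime marks the second run, and $\Delta v=v-v'$ for any quantity $v$ computed by the algorithm. Let $d_t$ be as in Eq. (1), and put $R_t=\max_{0\le k\le K}\|\Delta w_t^k\|$.

**Lemma 3.3.** *For ITD and AID, and for every $z$,*
$$\|h_t(z)\|\le\widetilde M,\qquad \|\Delta h_t(z)\|\le CR_t .$$

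**Lemma 3.4.** *Let $c=\kappa_K$ for a cold start and $c=\kappa$ for a warm start. Then $\|\Delta y_t^k\|\le c\,d_t$ for all $t$ and $k$.*

The notion of stability is that of Bao et al. (2021).

**Definition 3.5.** An algorithm $\mathbf A$ is *$\beta$-uniformly stable on validation* if
$$\mathbb E\big[\ell(\mathbf A(S);z)-\ell(\mathbf A(S');z)\big]\le\beta$$
for every training set, every $z$, and all $S,S'$ that differ in at most one entry. The expectation is over the randomness of $\mathbf A$, if any.

**Theorem 3.6.** *With $c$ as in Lemma 3.4, let $P=1+c$ and $r=1+\alpha_x(1+c)C'$. Every variant of Algorithm 1, with either output, is $\beta$-uniformly stable on validation, where*

$$\beta=\begin{cases}P\,\Gamma_T(r)&\text{for deterministic steps},\\[1mm] \displaystyle\min_{0\le t'\le T}\Big[P\,\Gamma_{T-t'}(r)+\frac{t'}{m}s(\ell)\Big]&\text{for stochastic steps}.\end{cases} \tag{3}$$

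The warm-start bound of [S] has a different shape, which can be smaller when $K\alpha_yL$ is small. The same recursion gives it too.

**Corollary 3.7.** *For a warm start, Eq. (3) also holds with $P=1$ (or $P=1+\kappa_K$ after refitting) and*
$$r=1+\kappa_K+\alpha_x(1+\kappa_K)C'\ \le\ (1+\alpha_yL)^K+\alpha_x(1-1/m)\widetilde L .$$

Generalization bounds follow from $\beta$ in the standard way (Bousquet & Elisseeff, 2002; Bao et al., 2021), and we leave that step unchanged.

## 4. Proofs of Main Theoretical Results

### 4.1. A Useful Lemma

**Lemma 4.1.** *Suppose that vectors or matrices $v_k$ satisfy $v_{k+1}=(I-\alpha_yH_k)v_k-\alpha_ye_k$, where $\mu I\preceq H_k\preceq LI$ and $\|e_k\|\le b$. Then $\|v_n\|\le\|v_0\|+\kappa_nb/L$.*

*Proof.* We have $\|v_{k+1}\|\le(1-\alpha_y\mu)\|v_k\|+\alpha_yb$, and $\alpha_y\sum_{j<n}(1-\alpha_y\mu)^j=\kappa_n/L$. □

The same sum shows that $\kappa_n$ is nondecreasing in $n$ and that $\kappa_n\le\min\{\kappa,\,n\alpha_yL\}$.

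### 4.2. Proof of Lemma 3.3

*Proof.* Lemma 4.1, applied to Eq. (2) with $b=L$, gives $\|J^k\|\le\kappa_N$ for $k\le N$, in both runs. Hence $\|h_t(z)\|\le M(1+\kappa_N)=\widetilde M$.

The differences $\Delta J^k$ start at $0$ and satisfy the recursion of Lemma 4.1 with $H_k=H(\omega_k)$ and
$$e_k=B(\omega_k)-B(\omega_k')+\big(H(\omega_k)-H(\omega_k')\big)(J^k)'.$$
Here $\|e_k\|\le(\tau+\rho\kappa_N)R_t$, so $\|\Delta J^N\|\le(\tau+\rho\kappa_N)R_t/\mu$. Therefore
$$\|\Delta h_t(z)\|\le(1+\kappa_N)LR_t+M\|\Delta J^N\|\le CR_t. \qquad\square$$

### 4.3. Proof of Lemma 3.4

*Proof.* An inner step taken from $(x,y)$ and $(x',y')$ turns $\Delta y$ into $(I-\alpha_y\bar H)\Delta y-\alpha_ye$, where
$$\bar H=\int_0^1H(x,y'+\sigma\Delta y)\,d\sigma,\qquad e=\nabla_2g(x,y')-\nabla_2g(x',y').$$
In every round up to $t$ we have $\|e\|\le L\|\Delta x\|\le Ld_t$.

Apply Lemma 4.1 to all $n$ inner steps taken since $y$ was last set to $y_0$, at which time $\Delta y=0$. It gives $\|\Delta y_t^k\|\le\kappa_nd_t$. For a cold start $n\le K$, and in every case $\kappa_n\le\kappa$. □

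### 4.4. Proof of Theorem 3.6

*Proof.* Let $S$ and $S'$ agree outside the index $i$. Use the same weights in both runs, and write $p_t=p_{t,i}$. The shared samples have total weight $1-p_t$, so Lemma 3.3 gives
$$d_{t+1}\le d_t+\alpha_x(1-p_t)CR_t+2\alpha_x\widetilde Mp_t .$$
Indeed, the right side bounds both $d_t$ and $\|\Delta x_{t+1}\|$.

Fix $t'$, taking $t'=0$ for deterministic steps. Let $\mathcal E$ be the event that $p_t=0$ for all $t<t'$, and write $\bar{\mathbb E}X=\mathbb E[X\mathbf 1_{\mathcal E}]$. Then $\Pr(\mathcal E^c)\le t'/m$, and $d_{t'}=0$ on $\mathcal E$.

For $t\ge t'$, the weight $p_t$ has mean $1/m$ and is independent of the earlier weights, which determine $\mathcal E$ and $R_t$. Thus
$$\bar{\mathbb E}d_{t+1}\le\bar{\mathbb E}d_t+\alpha_xC'\,\bar{\mathbb E}R_t+\frac{2\alpha_x\widetilde M}{m}. \tag{4}$$

Lemma 3.4 gives $R_t\le(1+c)d_t$. Hence $\bar{\mathbb E}d_{t+1}\le r\,\bar{\mathbb E}d_t+2\alpha_x\widetilde M/m$, and so $M\,\bar{\mathbb E}d_T\le\Gamma_{T-t'}(r)$.

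By Lemma 3.4 again, the outputs of the two runs are within distance $(1+c)d_T$. Their losses therefore differ by at most $M(1+c)d_T$ on $\mathcal E$, and by at most $s(\ell)$ on $\mathcal E^c$. Taking expectations proves Eq. (3). □

### 4.5. Proof of Corollary 3.7

*Proof.* In Section 4.3, apply Lemma 4.1 to one round at a time. This gives
$$\|\Delta y_t^k\|\le\|\Delta y_t^0\|+\kappa_K\|\Delta x_t\|, \tag{5}$$
and hence $\|\Delta y_t^k\|\le\kappa_K\sum_{j\le t}d_j$.

Put $u_t=d_t+\kappa_K\sum_{j<t}d_j$. Then $R_t\le(1+\kappa_K)u_t$. The outputs are within distance $u_T$, or $(1+\kappa_K)u_T$ after refitting.

Adding $\kappa_K\sum_{j\le t}\bar{\mathbb E}d_j$ to both sides of Eq. (4) gives $\bar{\mathbb E}u_{t+1}\le r\,\bar{\mathbb E}u_t+2\alpha_x\widetilde M/m$. Since $u_{t'}=0$ on $\mathcal E$, Eq. (3) follows as before. Finally, $1+\kappa_K\le1+K\alpha_yL\le(1+\alpha_yL)^K$. □

The proofs of Lemma 3.3 and Eq. (5) apply to a round begun at any two points. Together they give
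$$\|\Delta h_t(z)\|\le\widetilde L\big(\|\Delta x_t\|+\|\Delta y_t^0\|\big).$$
So $\widetilde M$ and $\widetilde L$ in Table 2 are continuity and smoothness constants in the sense of [S].

## 5. Discussion of the Constants Printed in the Source

Nothing in this section is needed for the proofs above. Put
$$a=\alpha_yL,\qquad q=\sqrt{1-\frac{2\alpha_yL\mu}{L+\mu}},\qquad\theta=\frac{a}{1-q}.$$

**The two slips.**

1. Eqs. (6) and (9) of [S] bound the sensitivity of the inner iterates by $\theta$. Later lines use $a/q$ instead. This enters the smoothness constants, including $L_{\hat f}$ in its Eq. (2). It also enters the cold-start prefactor $1+\sqrt{(L+\mu)/(L-\mu)}$, which is $1+a/q$ at $\alpha_y=1/L$.
2. Eqs. (31) and (32) of [S] multiply a distance by the Lipschitz constant of $x\mapsto\ell(x,y^K(x);z)$. The final stochastic formulas omit this factor. The gradient of that map is the ITD hypergradient, so the factor is $M(1+\kappa_K)$.

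**Our bounds imply the repaired ones.** The repaired smoothness constant is $\bar L=(1+\theta)\bar C$. Here $\bar C=C$ for AID, and $\bar C=L(1+\kappa)+M(\tau+\rho\kappa)/\mu\ge C$ for ITD. With $\bar L'=(1-1/m)\bar L$, the repaired entries of [S] are Eq. (3) with the following pairs $(P,r)$.

| | Deterministic | Stochastic (refitted output) |
|---|---|---|
| Cold-start | $\big(1+\theta,\ 1+\alpha_x\bar L\big)$ | $\big(1+\kappa_K,\ 1+\alpha_x\bar L'\big)$ |
| Warm-start | $\big(1,\ (1+a)^K+\alpha_x\bar L\big)$ | $\big(1+\kappa_K,\ (1+a)^K+\alpha_x\bar L'\big)$ |

Squaring shows that $q\ge1-\alpha_y\mu$, because $\alpha_y\le2/(L+\mu)$. Hence $\theta\ge\kappa\ge\kappa_K$ and $\bar L\ge(1+\kappa)C\ge\widetilde L$. Our $\widetilde M$ equals the one in Table 2 of [S] and is smaller than the one in its Eq. (11). Eq. (3) is nondecreasing in $P$, $r$ and $\widetilde M$, so Theorem 3.6 and Corollary 3.7 imply all four entries, for both ITD and AID.

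**Where the printed constants survive.** Theorem 3.8 of [S] follows exactly as printed whenever $\kappa_K\le a/q$, for example when $K=1$.

Theorem 3.9 of [S] follows exactly as printed when $K=1$ or $\alpha_xC\le Ka/2$. Indeed, the printed $L_{\hat f}$ is at least $(1+a)C$, so in Corollary 3.7
$$r\le1+Ka+\alpha_xC(K-1)a+\alpha_xL_{\hat f}\le1+Ka+\tbinom K2a^2+\alpha_xL_{\hat f}\le(1+a)^K+\alpha_xL_{\hat f}.$$
When $\alpha_y=1/L$, this covers every $\alpha_x\le1/C$. In general, however, a repair is necessary.

**Proposition 5.1.**

*(a) Theorems 3.8 and 3.9 of [S] are false with the printed $L_{\hat f}$.*

*(b) The deterministic cold-start entry and both stochastic entries in Table 1 of [S] are false for any smoothness constant that does not depend on $\alpha_x$.*

*Proof.* Take $x,y\in\mathbb R$, $z\in\{0,\pi/2\}$, an integer $L\ge2$, and
$$g(x,y)=\tfrac12y^2-(L-1)xy,\qquad \ell(x,y;z)=L\cos(y+z).$$
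The assumptions hold with $\mu=1$, $M=L$ and $\tau=\rho=0$. Run ITD with $\alpha_y=1/L$, $K=L$ and $x_0=y_0=0$. Then
$$y_t^K=(1-1/L)^Ky_t^0+Jx_t,\qquad J=(L-1)\big(1-(1-1/L)^K\big)\ge\frac{L-1}2 .$$

On $S=(0,\dots,0)$ the run stays at the origin. On $S'=(\pi/2,0,\dots,0)$, dropping primes, the deterministic run satisfies
$$x_{t+1}=x_t+\alpha_xLJ\Big[\big(1-\tfrac1m\big)\sin y_t^K+\tfrac1m\cos y_t^K\Big].$$
At $z=\pi/2$, the losses of the two outputs differ by $L\sin y_{T-1}^K$.

(a) Let $m\to\infty$ with $T$ fixed. By induction, for either start, the limits $X_t=\lim mx_t$ and $Y_t=\lim my_t^K$ exist and satisfy
$$Y_t\ge JX_t\ge0,\qquad X_{t+1}=X_t+\alpha_xLJ(Y_t+1).$$
Thus $1+JX_{t+1}\ge(1+\alpha_xLJ^2)(1+JX_t)$. Every valid stability constant therefore obeys
$$\liminf_{m\to\infty}m\beta\ge L\big[(1+\alpha_xLJ^2)^{T-1}-1\big].$$

For $L=10$ we have $LJ^2>340$, while the printed $L_{\hat f}$ is $110(1+\sqrt{11/9})<232$. So the printed cold-start growth factor is below $1+340\alpha_x$ for every $\alpha_x>0$. The printed warm-start factor $2^{10}+\alpha_xL_{\hat f}$ is below it for $\alpha_x\ge10$. Taking $T$ large gives a contradiction in both cases.

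(b) Fix $m\ge2$. The deterministic loss gap at $T=2$ is $L\sin(\alpha_xLJ^2/m)$. The expected stochastic gap at $T=1$, after refitting, is $\frac Lm\sin(\alpha_xLJ^2)$.

Divide both by $\alpha_x/m$ and let $\alpha_x\to0$. Both tend to $L^2J^2\ge L^2(L-1)^2/4$. Since $\widetilde M=O(L^2)$, the same limit of the printed bounds is $O(L^3)$ in the deterministic case and $O(L^2)$ in the stochastic cases. Taking $L$ large gives a contradiction.

Using the larger $\widetilde M$ from Eq. (11) of [S] changes neither conclusion. That constant is $M(1+3\kappa)$ plus a fixed multiple of $\max_t|y_t^0-(L-1)x_t|$. For fixed $L$, this maximum is $O(\alpha_xT)$, uniformly in $m$ and in the data. □

## 6. Discussion on Earlier Proofs

**What is borrowed.**

- The coupling, the outer recursion and the time $t'$ come from Hardt et al. (2016). Bao et al. (2021) brought them to cold-start ITD. For that variant alone, Section 4 is a streamlined form of their argument with explicit constants.
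- Eq. (2) is forward-mode differentiation (Franceschi et al., 2017). The common form of the unrolled and Neumann estimators is known; see Lorraine et al. (2020) and Li et al. (2022).
- For a fixed inner initialization, Jacobian bounds like those in Section 4.2 appear in Sow et al. (2022, Proposition 1) and Zhang & Razaviyayn (2026, Lemma 7.1).
- Bounding the state of a contracting system by its largest past input is the input-to-state stability principle of control theory (Sontag, 1989).
- Adding an inner gap to the outer one, which we do only to recover the source's formula in Section 4.5, is the device of [S].
- The example in Proposition 5.1 is in the spirit of the quadratic lower-bound construction of Wang et al. (2024).

**What is simpler.** The warm-start stability proofs that we know track the inner and outer gaps together. The source adds two distances. Chen et al. (2024) add three, for an AID method with momentum. Zhang et al. (2024) use the joint Euclidean distance, for first-order methods. In the first two, the inner step size then appears in the growth factor as a separate source of expansion.

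The running maximum removes this coupled system. Theorem 3.6 needs no Lipschitz estimate in the inner initialization, and warm start costs one extra clause in Lemma 3.4. We have not found this argument, or the second row of Table 1, in earlier work on bilevel stability.

The source uses four smoothness computations, six stability recursions, and lemmas imported from Ghadimi & Wang (2018), Ji et al. (2021) and Bao et al. (2021). Here these are replaced by Eq. (4) and by one geometric sum applied to $J$, $\Delta J$ and $\Delta y$. The exact inner solution never appears, so no bound on the distance to it is needed.

## References

[S] Untitled note on the uniform stability of cold-start and warm-start bilevel algorithms (the source paper). It appears to accompany Zhou et al. (2026), whose full text we have not seen. All numbering and all corrections above refer to the note only.

Bao, F., Wu, G., Li, C., Zhu, J., and Zhang, B. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

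Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Chen, C., Shen, L., Xu, Z., Liu, W., Luo, Z.-Q., and Zhao, P. Exploring the generalization capabilities of AID-based bi-level optimization. arXiv:2411.16081, 2024.

Franceschi, L., Donini, M., Frasconi, P., and Pontil, M. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.

Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Ji, K., Yang, J., and Liang, Y. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.

Li, J., Gu, B., and Huang, H. A fully single loop algorithm for bilevel optimization without Hessian inverse. *AAAI*, 2022. arXiv:2112.04660.

Lorraine, J., Vicol, P., and Duvenaud, D. Optimizing millions of hyperparameters by implicit differentiation. *AISTATS*, 2020.

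Sontag, E. D. Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control*, 34(4):435–443, 1989.

Sow, D., Ji, K., and Liang, Y. On the convergence theory for Hessian-free bilevel algorithms. *NeurIPS*, 2022. arXiv:2110.07004.

Wang, R., Zheng, C., Wu, G., Min, X., Zhang, X., Zhou, J., and Li, C. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. *NeurIPS*, 2024.

Zhang, X., Chen, H., Gu, B., Gong, T., and Zheng, F. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. *IJCAI*, 2024. arXiv:2604.04090.

Zhang, Y. and Razaviyayn, M. Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854, 2026.

Zhou, Y., Shu, J., Tan, C., Ye, H., Wang, Q., Liu, J., Meng, D., Tsang, I., and Dai, G. Warm-start or cold-start? A comparison of generalizability in gradient-based hyperparameter tuning. Journal article, July 2026.
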